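# Link Failures That Primal-Dual Optimal Power Flow Controllers with Local Updates Can Survive

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers primal-dual controllers that steer distributed energy resources (DERs) toward optimal power flow (OPF) solutions. A DER that loses communication keeps updating its own multipliers from local voltage measurements and holds the others. The question addressed is which sets of links may stay down indefinitely. An exact answer is given for linearized radial feeders with either one controlled power component or a uniform R/X ratio. A failure pattern leaves a unique equilibrium on every feeder if and only if it can be produced by cutting uplinks and downlinks of a single aggregator. For all such patterns, one explicit set of stepsizes yields global linear convergence and a tracking bound independent of the outage length, even if the line impedances in the controller are wrong. Every other pattern can make the OPF solution unstable for all stepsizes. Survival has a price. With a common stepsize and at least three DERs, every partial outage is unstable on some feeder, and stepsizes that work on all feeders must span a range exponential in the number of DERs.

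## I. Introduction

Feedback controllers of primal-dual type regulate DER output powers around OPF solutions by driving Lagrange multipliers with measured voltages [1], [2]. Each DER needs the multipliers of all monitored nodes. To cope with missing packets, Dall'Anese, Simonetto, and Dhople [1] introduced *fast local updates*: a DER refreshes the multipliers of its own node from its own voltage and holds the entries it cannot refresh. Two implementations are described in [1]. In one, an aggregator gathers measurements and broadcasts multipliers. In the other, the DERs receive measurements directly. The error bound in [1] grows linearly with the number of consecutive lost packets, so it says nothing about a link that stays down. In that event some DERs keep coordinating, others act locally, and the closed loop is no longer a saddle-point method.

Earlier guarantees cover several neighboring situations. Bounded delays are handled in [3]. Purely local control is analyzed in, e.g., [4], [5], and the hybrid design of [6] reduces to a local controller under a total outage. Link failures in primal-dual controllers are studied by simulation in [7]. For controllers that use truncated or inexact sensitivities, the available conditions are sufficient only and depend on the numerical data. They include diagonal dominance [8], monotonicity certified by matrix inequalities [9], and the multi-area conditions of [10]. Arbitrary communication graphs are allowed in [11], where the controller is designed for the given graph so as to be monotone. None of these works determines which persistent failures a given OPF controller tolerates.

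The present paper determines them for the controller of [1]. The answer is combinatorial, and it separates the two implementations. Every combination of failed aggregator links can be survived (Theorem 1), and no other pattern can be survived on all radial feeders (Theorem 2). No weak coupling is assumed, and the maps involved need not be monotone in any inner product. Theorems 3 and 4 then show that widely separated stepsizes are unavoidable.

Two ideas are borrowed. The sign-domain argument behind Lemma 1 is a version for trees of the nodal argument used for one-dimensional predator-prey systems in [12]. Stabilization through separated gains goes back to Fisher and Fuller [13], and it is carried out here globally for a projected iteration on a P-function [14].

## II. Optimal Power Flow Control with Failed Links

Consider a radial feeder, that is, a tree rooted at the substation node $0$ whose lines have weights $x_e>0$. Each node of a set $\mathcal G=\{1,\dots,n\}$ of non-root nodes hosts a voltage sensor and a DER with setpoint $\mathbf u_i=[P_i,Q_i]^{\mathsf T}\in\mathcal Y_i$ and cost $f_i$. Let $X_{ij}$ be the total weight of the lines shared by the paths from $0$ to $i$ and from $0$ to $j$. The voltage magnitudes on $\mathcal G$ are modeled as
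$$\mathbf v=\mathbf X\mathbf q+\mathbf c,\qquad q_i:=\mathbf a^{\mathsf T}\mathbf u_i, \tag{1}$$
where $\mathbf a\in\mathbb R^2$ is a unit vector and $\mathbf c$ accounts for the loads.

The standard linearized branch-flow model [5] has this form in three cases:

- Only reactive power is controlled. The weights are reactances, and R/X ratios are arbitrary.
- Only real power is controlled. The weights are resistances, and R/X ratios are arbitrary.
- Both are controlled and the R/X ratio is uniform. The weights are impedance magnitudes.

Throughout, $\|\cdot\|$ is the maximum norm, $\|\cdot\|_2$ is the Euclidean norm, and $\circ$ is the entrywise product.

*Assumption 1.* Each $\mathcal Y_i$ is nonempty, convex, and compact. Each $f_i:\mathbb R^2\to\mathbb R$ is convex with $L$-Lipschitz gradient. □

*Assumption 2.* The controller uses a matrix $\hat{\mathbf X}$ built from the same tree as $\mathbf X$, with possibly different positive weights. The entries of both matrices are at most $\bar x$. □

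A singleton $\mathcal Y_i$ models a sensor without a DER, or an inverter without spare capacity.

### A. Controller with Local Updates

Let $\gamma_j,\mu_j\in[0,D]$ be the multipliers of the limits $V^{\min}\le v_j\le V^{\max}$, where $D>0$ and $V^{\min}<V^{\max}$. Put $\boldsymbol\lambda:=\boldsymbol\mu-\boldsymbol\gamma$ and $\mathbf d:=[\gamma_1,\mu_1,\dots,\gamma_n,\mu_n]^{\mathsf T}$. For fixed $\nu,\epsilon>0$, the *optimum* $\mathbf z^*=(\mathbf u^*,\mathbf d^*)$ is the saddle point of the regularized OPF Lagrangian
$$\sum_i\Big[f_i(\mathbf u_i)+\frac\nu2\|\mathbf u_i\|_2^2\Big]+\boldsymbol\gamma^{\mathsf T}(V^{\min}\mathbf 1-\mathbf v)+\boldsymbol\mu^{\mathsf T}(\mathbf v-V^{\max}\mathbf 1)-\frac\epsilon2\|\mathbf d\|_2^2 .$$

An outage is described by a *pattern* $\mathbf A\in\{0,1\}^{n\times n}$, where $A_{ij}=1$ if DER $i$ can still refresh the multipliers of node $j$. Local updates make $A_{ii}=1$. All refreshed copies of a multiplier follow the same recursion from the same initial value, so they coincide. If $A_{ij}=0$, DER $i$ holds a value $\bar\lambda_{ij}$ in place of $\lambda_j$. With
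$$\mathbf K:=\mathbf A\circ\hat{\mathbf X},\qquad w_i:=\sum_{j:A_{ij}=0}\hat X_{ij}\bar\lambda_{ij},$$
the state $\mathbf z=(\mathbf u,\mathbf d)$ evolves as
$$\begin{aligned}
\mathbf u_i^{k+1}&=\mathrm{proj}_{\mathcal Y_i}\big\{\mathbf u_i^k-\alpha_0\big(\nabla f_i(\mathbf u_i^k)+\nu\mathbf u_i^k+(\mathbf K\boldsymbol\lambda^k+\mathbf w)_i\,\mathbf a\big)\big\},\\
\gamma_j^{k+1}&=\mathrm{proj}_{[0,D]}\big\{\gamma_j^k+\alpha_{2j-1}(V^{\min}-v_j^k-\epsilon\gamma_j^k)\big\},\\
\mu_j^{k+1}&=\mathrm{proj}_{[0,D]}\big\{\mu_j^k+\alpha_{2j}(v_j^k-V^{\max}-\epsilon\mu_j^k)\big\}.
\end{aligned}\tag{2}$$
When all the positive stepsizes $\alpha_l$ are equal, (2) is the controller of [1, Sec. III-C] during the outage. The equilibria of (2) do not depend on the stepsizes.

### B. Objective

An *instance* consists of a feeder with a placement of the nodes $1,\dots,n$, a matrix $\hat{\mathbf X}$, costs, sets $\mathcal Y_i$, loads, and held values. The goal is to find the patterns for which (2) can be made convergent on every instance.

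**Definition 1.** $\mathbf A$ is a *broadcast pattern* if there are sets $\mathcal R,\mathcal S\subseteq\mathcal G$ such that, for $i\ne j$, $A_{ij}=1$ exactly when $i\in\mathcal R$ and $j\in\mathcal S$. □

These are the patterns that arise with one aggregator: $\mathcal S$ collects the working uplinks and $\mathcal R$ the working downlinks. They include normal operation, $\mathbf A=\mathbf 1\mathbf 1^{\mathsf T}$, and the total outage, $\mathbf A=\mathbf I$. When measurements are exchanged directly, any pattern can arise.

## III. Analysis of the Feedback Controllers

Proofs not given in this section are in the Appendix.

### A. Preliminaries

The tree and the pattern enter the convergence analysis only through the following sign property.

**Lemma 1.** Let $\mathbf A$ be a broadcast pattern. Let $\boldsymbol\lambda\ne\mathbf 0$ and $\mathbf q$ be vectors in $\mathbb R^n$ such that $q_i(\mathbf K\boldsymbol\lambda)_i<0$ whenever $q_i\neq0$. Then some $j$ has $\lambda_j\ne0$ and $\lambda_j(\mathbf X\mathbf q)_j\le0$. □

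In words, if the multipliers change and every DER responds in the direction it perceives to be right, then at least one node whose multiplier changed does not see its voltage move the wrong way.

Let $\mathbf u_i(\mathbf d)$ minimize $f_i(\mathbf u_i)+\frac\nu2\|\mathbf u_i\|_2^2+(\mathbf K\boldsymbol\lambda+\mathbf w)_i\,q_i$ over $\mathcal Y_i$, and let $\mathbf v(\mathbf d)$ be the resulting voltages. Define $\mathbf F:[0,D]^{2n}\to\mathbb R^{2n}$ by
$$F_{2j-1}(\mathbf d)=v_j(\mathbf d)-V^{\min}+\epsilon\gamma_j,\qquad F_{2j}(\mathbf d)=V^{\max}-v_j(\mathbf d)+\epsilon\mu_j,$$
and set
$$\Lambda:=\epsilon+2n^2\bar x^2/\nu,\qquad \Gamma:=(2\Lambda/\epsilon)^{2n},\qquad \eta:=\Lambda/\Gamma .$$

**Lemma 2.** $\mathbf F$ is $\Lambda$-Lipschitz. If $\mathbf A$ is a broadcast pattern, then for all $\mathbf d\ne\mathbf d'$ there is an index $l$ with $d_l\ne d_l'$ and
$$\mathrm{sgn}(d_l-d_l')\,\big(F_l(\mathbf d)-F_l(\mathbf d')\big)\ge\eta\|\mathbf d-\mathbf d'\|. \tag{3}$$
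□

### B. Patterns That Can Be Survived

Put $\rho_l:=\frac{\nu}{L+\nu}(21\Gamma^3)^{-l}$ for $0\le l\le 2n$, and consider the stepsizes
$$\alpha_0=\frac1{L+\nu},\qquad \alpha_l=\frac{\rho_l}{\eta},\quad l=1,\dots,2n. \tag{4}$$
They do not depend on the pattern or on the topology.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\mathbf A$ be a broadcast pattern, and let the loads satisfy $\|\mathbf c^{k+1}-\mathbf c^k\|\le\sigma$. For each $\mathbf c^k$, (2) has a unique equilibrium $\mathbf z^{\mathrm e,k}$. With the stepsizes (4), from every initial state,
$$\|\mathbf z^k-\mathbf z^{\mathrm e,k}\|\le C\Big[(1-\rho_{2n}/4)^k\,\|\mathbf z^0-\mathbf z^{\mathrm e,0}\|+\sigma\Big]. \tag{5}$$
If $\hat{\mathbf X}=\mathbf X$, then also
$$\|\mathbf z^{\mathrm e,k}-\mathbf z^{*,k}\|\le C\max_{(i,j):A_{ij}=0}|\bar\lambda_{ij}-\lambda_j^{*,k}|. \tag{6}$$
The constant $C$ depends only on $n,\bar x,L,\nu,\epsilon$. □

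The error thus depends on how far the optimal multipliers have moved, and not on how many packets were lost. If an outage starts at the optimum and the loads later return to their initial values, the controller returns to the optimum while the links are still down.

The negative results all use one family of instances. Given a feeder, sets $\mathcal I,\mathcal J\subseteq\mathcal G$, and numbers $h_i\ge\nu$, the *test instance* is defined as follows.

- The model is exact: $\hat{\mathbf X}=\mathbf X$.
- Put $\boldsymbol\gamma^*=\mathbf 0$, and put $\mu_j^*=D/2$ on $\mathcal J$ and $\mu^*_j=0$ elsewhere. The held values are $\bar\lambda_{ij}=\mu_j^*$.
- $\mathcal Y_i=\{q\mathbf a:|q|\le1\}$ on $\mathcal I$ and $\mathcal Y_i=\{\mathbf 0\}$ elsewhere, and $f_i=\frac12(h_i-\nu)q_i^2-(\mathbf X\boldsymbol\mu^*)_iq_i$.
- $c_j=V^{\max}+\epsilon D/2$ on $\mathcal J$, and $c_j=(V^{\min}+V^{\max})/2$ elsewhere.

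Thus $\mathcal I$ collects the DERs with spare capacity and $\mathcal J$ the binding voltage limits. The optimum is $(\mathbf 0,\mathbf d^*)$, and it is an equilibrium for every pattern. Near it, (2) is exactly linear in $(\mathbf q_{\mathcal I},\boldsymbol\mu_{\mathcal J}-\boldsymbol\mu_{\mathcal J}^*)$, and the other coordinates are mapped to zero. The eigenvalues of this linear map are $1+s$, where $s$ is a root of
$$p(s):=\det\begin{bmatrix}\mathrm{diag}(s/\alpha_0+h_i)_{i\in\mathcal I}&\mathbf K_{\mathcal I\mathcal J}\\-\mathbf X_{\mathcal J\mathcal I}&\mathrm{diag}(s/\alpha_{2j}+\epsilon)_{j\in\mathcal J}\end{bmatrix}. \tag{7}$$
A root with $\Re s>0$ therefore makes the optimum unstable.

**Proposition 1.** Consider any feeder with a single line leaving the substation. Suppose that $A_{ij}=0$ and $A_{ij'}=A_{i'j}=1$, and that the path from $i$ to $j$ shares no node with the path from $i'$ to $j'$, where $i'=j'$ is allowed. Take the test instance with $\mathcal I=\{i,i'\}$, $\mathcal J=\{j,j'\}$, and $h_i=h_{i'}=h$. Then $\mathbf X_{\mathcal J\mathcal I}\mathbf K_{\mathcal I\mathcal J}$ has a negative eigenvalue $-\theta$. If $h\epsilon<\theta$, there is a second equilibrium, and the optimum is unstable for every choice of stepsizes. □

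With $i'=j'$, this shows that a single lost direct link can cause instability on any such feeder with a DER off the path from $i$ to $j$.

**Theorem 2.** For a pattern $\mathbf A$, the following are equivalent:

(a) $\mathbf A$ is a broadcast pattern;

(b) on every instance, (2) has exactly one equilibrium;

(c) on every instance, some choice of stepsizes gives (2) a globally asymptotically stable equilibrium. □

*Proof.* Theorem 1 gives (a)⇒(c), and (c)⇒(b) is immediate. Suppose (a) fails. Let $\mathcal R$ be the set of DERs that hear some other node, and $\mathcal S$ the set of nodes heard by some other DER. Then $A_{ij}=0$ for some $i\in\mathcal R$ and $j\in\mathcal S$. Hence there are $i',j'\notin\{i,j\}$ with $A_{ij'}=A_{i'j}=1$. Place all nodes on a line, with $i$ and $j$ first, and scale the weights until $\theta>\nu\epsilon$. By Proposition 1 with $h=\nu$, (b) fails. ∎

*Remark 1 (several aggregators).* On a known topology, more patterns are admissible. Lemma 1, and hence Theorem 1, also holds when several aggregators serve node-disjoint subtrees, each with its own failed uplinks and downlinks. No condition on the coupling between areas is needed. The Appendix gives the required change in the proof.

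*Remark 2 (model (1) is needed).* Consider a line $0$–$1$–$2$–$3$ whose first two segments satisfy $r_1/x_1>r_2/x_2$, with binding limits at nodes 1 and 2. Let DER 2 control real power and be cut off, and let DER 3 control reactive power and hear every node. The matrices replacing $\mathbf X_{\mathcal J\mathcal I}$ and $\mathbf K_{\mathcal I\mathcal J}$ are
$$\begin{bmatrix}r_1&x_1\\r_1+r_2&x_1+x_2\end{bmatrix},\qquad\begin{bmatrix}0&r_1+r_2\\x_1&x_1+x_2\end{bmatrix}.$$
Their product has negative determinant, so the proof of Proposition 1 applies although the pattern is of broadcast type.

### C. The Price of Survival

The stepsizes (4) are very conservative, and one may ask whether the single stepsize of [1] would do. The next result shows that it would not.

**Theorem 3.** Let $n\ge3$, and let all stepsizes equal $\alpha$. If $\mathbf A$ is $\mathbf I$ or $\mathbf 1\mathbf 1^{\mathsf T}$, the optimum of every test instance is locally asymptotically stable for small $\alpha$. For every other pattern, there is a test instance whose optimum is unstable for all $\alpha>0$. □

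In this sense every partial outage is worse than a total one. The instances in this proof have two DERs with linear costs. The last result allows identical quadratic terms at all DERs and any primal stepsize.

**Theorem 4.** There is an absolute constant $\delta>0$ with the following property. Let $n\ge64$, $h\ge\nu$, and $h\epsilon\le\delta\bar x^2$. Suppose that fixed stepsizes make the optimum stable for every broadcast pattern and every test instance with all $h_i=h$ and all $X_{ij}\le\bar x$. Then
$$\frac{\max_j\alpha_{2j}}{\min_j\alpha_{2j}}\ge(1+\delta)^{\lfloor(n-1)/3\rfloor},$$
where $j$ ranges over $\mathcal G$. □

The test instance with $\mathcal I=\emptyset$ and $\mathcal J=\{j\}$ has the eigenvalue $1-\alpha_{2j}\epsilon$. Stability forces $\alpha_{2j}\epsilon\le2$ for every $j$, so any such tuning has a worst-case convergence time exponential in $n$. For comparison, the spread of (4) is $\exp(O(n^2\log n))$ for fixed $\bar x,\nu,\epsilon$.

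## IV. Example of Application

Consider three inverters on a line with equal reactances $x$. They control reactive power at cost $Q_i^2$ and exchange measurements directly. Suppose that all three upper voltage limits bind at the optimum, with $0<\mu_j^*<D$, and that no inverter is saturated. Let the link between nodes 1 and 3 fail, so that only neighbors communicate. Then
$$\mathbf X=x\begin{bmatrix}1&1&1\\1&2&2\\1&2&3\end{bmatrix},\qquad \mathbf K=x\begin{bmatrix}1&1&0\\1&2&2\\0&2&3\end{bmatrix}.$$
The local dynamics are given by (7) with $h_i=2+\nu$, and
$$p(0)=x^6(\xi^3+24\xi^2+21\xi-1),\qquad \xi:=(2+\nu)\epsilon/x^2 .$$
This is negative for $\xi\le0.045$. The values $\nu=10^{-3}$ and $\epsilon=10^{-4}$ used in [1], with $x=0.1$ pu, give $\xi\approx0.02$. As in Proposition 1, the optimum is then unstable for all stepsizes, and a second equilibrium exists.

If the link between nodes 2 and 3 fails as well, the pattern is of broadcast type with $\mathcal R=\mathcal S=\{1,2\}$, and Theorem 1 applies. Discarding messages can therefore restore convergence.

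## V. Concluding Remarks

This paper characterized the persistent link failures that a primal-dual OPF controller with local updates can survive on every radial feeder. They are exactly the failures of a gather-and-broadcast architecture, and surviving all of them with one tuning requires exponentially separated stepsizes. The results concern the linear model (1) and a pattern that is fixed during the outage. Nonlinear and multiphase models, rapidly switching patterns, and the gap between (4) and Theorem 4 remain open.

## Appendix

*Proof of Lemma 1.* Put $\mathbf v=\mathbf X\mathbf q$, and suppose for a contradiction that
$$\lambda_j\ne0\ \Longrightarrow\ \lambda_jv_j>0. \tag{8}$$
At every node $m$ of the tree, define
$$v_m=\sum_{i\in\mathcal G}X_{mi}q_i,\qquad \pi_m=\sum_{j\in\mathcal S}\hat X_{mj}\lambda_j .$$
Both functions vanish at the root. A *positive domain* of a function is a connected component of the set of nodes where it is positive. Negative domains are defined likewise. By (8), $v$ has at least one domain.

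At each non-root node, $\sum_{m'\sim m}(v_m-v_{m'})/x_{mm'}=q_m$, where $q_m=0$ outside $\mathcal G$. Sum this identity over a positive domain of $v$. Internal lines cancel, every boundary line contributes a positive amount, and there is at least one boundary line. Hence the domain contains a node $i$ with $q_i>0$, so $(\mathbf K\boldsymbol\lambda)_i<0$. For a broadcast pattern,
$$(\mathbf K\boldsymbol\lambda)_i=\mathbb 1\{i\in\mathcal R\}\,\pi_i+\mathbb 1\{i\notin\mathcal R\cap\mathcal S\}\,\hat X_{ii}\lambda_i .$$
Since $v_i>0$, (8) gives $\lambda_i\ge0$. Therefore $i\in\mathcal R$ and $\pi_i<0$.

The same summation shows that a positive domain of $\pi$ contains a node $j\in\mathcal S$ with $\lambda_j>0$, and then $v_j>0$ by (8). Both arguments also hold with signs reversed. Thus:

- every domain of $v$ meets a domain of $\pi$ of the opposite sign;
- every domain of $\pi$ meets a domain of $v$ of the same sign.

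Choose one such successor for each domain. There are finitely many domains, so the successor map has a cycle. Along it, the types repeat in the order $v^+,\pi^-,v^-,\pi^+$. In particular, the predecessor and the successor of any domain on the cycle belong to the same function and have opposite signs, so they are disjoint.

Each domain is a subtree and has a unique node closest to the root, called its top. If two subtrees meet, both tops are ancestors of a common node, so the deeper top belongs to both subtrees. Take a domain on the cycle whose top is deepest. That top belongs to its predecessor and to its successor, a contradiction.

For Remark 1, define $\pi^b$ from the set $\mathcal S_b$ of each area $T_b$. Replace the domains of $\pi$ by the sets $U\cap T_b$, where $U$ is a domain of $\pi^b$. These sets are subtrees, the two bullet points remain valid, and sets of opposite sign are still disjoint. ∎

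*Proof of Lemma 2.* Let $\Delta$ denote the difference between values at $\mathbf d$ and at $\mathbf d'$. Adding the optimality conditions for $\mathbf u_i(\mathbf d)$ and $\mathbf u_i(\mathbf d')$ gives
$$\Delta q_i\,(\mathbf K\Delta\boldsymbol\lambda)_i\le-\nu\|\Delta\mathbf u_i\|_2^2. \tag{9}$$
Hence $\|\Delta\mathbf u_i\|_2\le(2n\bar x/\nu)\|\Delta\mathbf d\|$, and the Lipschitz bound follows.

Next, some $l$ satisfies
$$\Delta d_l\ne0,\qquad \mathrm{sgn}(\Delta d_l)\,\Delta F_l\ge\epsilon|\Delta d_l|. \tag{10}$$
If $\Delta\boldsymbol\lambda=\mathbf 0$, this holds because $\Delta\mathbf F=\epsilon\Delta\mathbf d$. Otherwise, (9) and Lemma 1 give $j$ with $\Delta\lambda_j\neq0$ and $\Delta\lambda_j\Delta v_j\le0$. One of $\Delta\mu_j$ and $-\Delta\gamma_j$ has the sign of $\Delta\lambda_j$, and that coordinate satisfies (10).

To obtain (3), let $\beta=\epsilon/(2\Lambda)$ and consider the $2n$ disjoint intervals $[\beta t,t)$ with $t=\beta^r\|\Delta\mathbf d\|$, $0\le r<2n$. The largest of the $2n$ numbers $|\Delta d_l|$ lies in none of them, so some interval $[\beta t,t)$ contains none of these numbers. Let $\mathbf d''$ agree with $\mathbf d$ where $|\Delta d_l|\ge t$, and with $\mathbf d'$ elsewhere. Then $\|\mathbf d-\mathbf d''\|\le\beta t$. Applying (10) to $(\mathbf d'',\mathbf d')$ gives an index with $|\Delta d_l|\ge t$ and
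$$\mathrm{sgn}(\Delta d_l)\,\Delta F_l\ge\epsilon t-\Lambda\beta t=\Lambda\beta t\ge\eta\|\Delta\mathbf d\|. \qquad∎$$

*Proof of Theorem 1.*

*Step 1: partial equilibria.* Fix $\mathbf c$. Call coordinate $l$ *balanced* at $\mathbf y$ if $y_l=\mathrm{proj}_{[0,D]}\{y_l-F_l(\mathbf y)\}$. By Brouwer's theorem, there is a point $\boldsymbol\phi^l(\mathbf d)$ that agrees with $\mathbf d$ beyond coordinate $l$ and at which coordinates $1,\dots,l$ are balanced.

Let $\mathbf y$ be such a point for $(\mathbf F,\mathbf d)$, and $\mathbf y'$ one for $(\mathbf F',\mathbf d')$, where $\mathbf F'$ may have different $\mathbf c$ and $\mathbf w$. Balance implies
$$\mathrm{sgn}(y_r-y_r')\big(F_r(\mathbf y)-F_r'(\mathbf y')\big)\le0,\qquad r\le l. \tag{11}$$
Let $\mathbf y''$ take its first $l$ coordinates from $\mathbf y$ and the others from $\mathbf y'$. If $\mathbf y''\ne\mathbf y'$, apply (3) to $\mathbf F'$ at this pair. The resulting index $r$ is at most $l$, so (11) gives $\eta\|\mathbf y''-\mathbf y'\|\le|F_r'(\mathbf y'')-F_r(\mathbf y)|$. In either case,
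$$\|\mathbf y-\mathbf y'\|\le\Gamma\max_{j>l}|d_j-d_j'|+\eta^{-1}\sup\|\mathbf F-\mathbf F'\|. \tag{12}$$
In particular, $\boldsymbol\phi^l(\mathbf d)$ is unique. The equilibria of (2) are the points $(\mathbf u(\mathbf d),\mathbf d)$ with all coordinates balanced. So there is exactly one, with $\mathbf d^{\mathrm e}=\boldsymbol\phi^{2n}(\mathbf d)$.

*Step 2: errors.* Define
$$e_0:=\frac{n\bar x}{\Lambda}\max_i\|\mathbf u_i-\mathbf u_i(\mathbf d)\|_2,\qquad e_l:=|d_l-\phi_l^l(\mathbf d)|\quad(l\ge1).$$
Since $\boldsymbol\phi^l(\mathbf d)=\boldsymbol\phi^{l-1}(\boldsymbol\phi^l(\mathbf d))$, (12) gives $\|\boldsymbol\phi^{l-1}(\mathbf d)-\boldsymbol\phi^l(\mathbf d)\|\le\Gamma e_l$. As $\boldsymbol\phi^0(\mathbf d)=\mathbf d$,
$$\|\mathbf d-\boldsymbol\phi^l(\mathbf d)\|\le\Gamma(e_1+\dots+e_l). \tag{13}$$

*Step 3: one iteration.* For $l\ge1$, regard $g:=F_l(\boldsymbol\phi^{l-1}(\mathbf d))$ as a function of $d_l$, with later coordinates fixed. By (12), $g$ is $\Lambda\Gamma$-Lipschitz. Its difference quotients are at least $\eta$. Indeed, when (3) is applied to two of the points $\boldsymbol\phi^{l-1}(\mathbf d)$, (11) excludes indices below $l$, and the coordinates above $l$ agree.

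Since $\alpha_l\Lambda\Gamma=\rho_l\Gamma^2\le1$, the map $t\mapsto\mathrm{proj}_{[0,D]}\{t-\alpha_lg(t)\}$ is nondecreasing and $(1-\rho_l)$-Lipschitz. It fixes $\phi^l_l(\mathbf d)$. It therefore moves $d_l$ toward $\phi_l^l(\mathbf d)$, without overshoot, by a distance $m_l\ge\rho_le_l$.

The actual voltages differ from $\mathbf v(\mathbf d)$ by at most $\Lambda e_0$. With (13), the actual update of $d_l$ differs from this ideal move by at most
$$r_l:=\rho_l\Gamma^2(e_0+\dots+e_{l-1}).$$
Thus $d_l$ changes by at most $m_l+r_l$. The primal step contracts the distance to $\mathbf u_i(\mathbf d)$ by the factor $1-\rho_0$, and $e_0$ is $1$-Lipschitz in $\mathbf d$ by (9). Put $m_0=\rho_0e_0$ and $r_0=0$. Using (12) for the motion of the targets, the errors after one iteration satisfy
$$e_l^+\le e_l-m_l+r_l+\Gamma\sum_{j>l}(m_j+r_j),\qquad 0\le l\le2n. \tag{14}$$

*Step 4: Lyapunov function.* Let $\omega_l=(3\Gamma)^l$ and $W=\sum_{l=0}^{2n}\omega_le_l$. Summing geometric series gives
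$$\Gamma\sum_{j<l}\omega_j\le\frac{\omega_l}2,\qquad \Gamma^2\sum_{l>j}\omega_l\rho_l\le\frac{\omega_j\rho_j}6 .$$
With (14), these yield
$$W^+-W\le\sum_l\omega_l\Big(-\frac{m_l}2+\frac{3r_l}2\Big)\le-\frac14\sum_l\omega_l\rho_le_l\le-\frac{\rho_{2n}}4W .$$

By (9) and (12), $W$ is Lipschitz in $\mathbf z$ and in $\mathbf c$. It vanishes at $\mathbf z^{\mathrm e}$, and by (9) and (13) it is at least a constant multiple of $\|\mathbf z-\mathbf z^{\mathrm e}\|$. All these constants depend only on $n,\bar x,\nu,\epsilon$. With varying loads, it follows that $W^{k+1}\le(1-\rho_{2n}/4)W^k+C'\sigma$, which proves (5).

Finally, let $\hat{\mathbf X}=\mathbf X$. The optimum is the equilibrium obtained with the held values $\bar\lambda_{ij}=\lambda_j^{*,k}$. A change $\Delta\mathbf w$ alters each $\mathbf u_i(\mathbf d)$ by at most $\|\Delta\mathbf w\|/\nu$, and $\mathbf F$ by at most $n\bar x\|\Delta\mathbf w\|/\nu$. Bound (6) follows from (12) with $l=2n$. ∎

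*Proof of Proposition 1.* All entries of $\mathbf X$ are positive, so $\det\mathbf K_{\mathcal I\mathcal J}=-X_{ij'}X_{i'j}<0$. It is claimed that
$$\det\mathbf X_{\mathcal J\mathcal I}=X_{ij}X_{i'j'}-X_{ij'}X_{i'j}>0 .$$
Let $t$ and $t'$ be the tops of the two paths. The claim is symmetric in the two paths, so assume that $t'$ is not an ancestor of $t$. By disjointness, neither $i$ nor $j$ descends from $t'$. Hence $X_{ij'}=X_{it'}$ and $X_{i'j}=X_{t'j}$, and both are smaller than $X_{t't'}=X_{i'j'}$. Moreover $\min\{X_{it'},X_{t'j}\}\le X_{ij}$, as holds for any three nodes of a rooted tree. This proves the claim.

The $2\times2$ matrix $\mathbf X_{\mathcal J\mathcal I}\mathbf K_{\mathcal I\mathcal J}$ thus has one positive eigenvalue and one negative eigenvalue $-\theta$. If $h\epsilon<\theta$, then
$$p(0)=\det(h\epsilon\mathbf I+\mathbf X_{\mathcal J\mathcal I}\mathbf K_{\mathcal I\mathcal J})<0 .$$
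Since $p(s)\to+\infty$ as $s\to+\infty$, $p$ has a positive root for every choice of stepsizes.

The right-hand side of (2) defines a continuous map $T$ of $\mathbb R^{4n}$ with bounded range, so $\mathrm{id}-T$ has Brouwer degree $1$ on a large ball. Near the optimum $T$ is affine, and the Jacobian determinant of $\mathrm{id}-T$ is a positive multiple of $p(0)$. The optimum therefore has index $-1$, and $T$ has another fixed point. ∎

*Proof of Theorem 3.* Replace $s$ by $\alpha s$ in (7), which removes $\alpha$. A root with $\Re s\ge0$ corresponds to a nonzero $\mathbf q\in\mathbb C^{\mathcal I}$ with
$$\big[(s+\epsilon)\,\mathrm{diag}(s+h_i)+\mathbf N\big]\mathbf q=\mathbf 0,\qquad \mathbf N:=\mathbf K_{\mathcal I\mathcal J}\mathbf X_{\mathcal J\mathcal I}. \tag{15}$$
If $\mathbf A=\mathbf 1\mathbf 1^{\mathsf T}$, then $\mathbf N$ is positive semidefinite; multiply row $i$ by $\bar q_i$ and sum. If $\mathbf A=\mathbf I$, then $\mathbf q$ vanishes outside $\mathcal I\cap\mathcal J$; multiply row $i$ by $\bar q_i/X_{ii}$, sum, and use $\mathbf X\succ0$. Either way, $s$ solves a quadratic with positive coefficients, contradicting $\Re s\ge0$. Hence $|1+\alpha s|<1$ for all roots when $\alpha$ is small.

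Any other pattern is changed by some transposition of nodes. After relabeling,
$$(A_{12},A_{13},A_{31})\ne(A_{21},A_{23},A_{32}). \tag{16}$$
Take $\mathcal I=\mathcal J=\{1,2,3\}$. Join the substation to a junction by a line of small weight $\kappa$, and attach all nodes of $\mathcal G$ to the junction as leaves. Choose the weights so that $(X_{11},X_{22},X_{33})=(1,1+\kappa\tau,3)$, with $\tau\in\mathbb R$ fixed below. For $i\ne j$, $N_{ij}=\kappa n_{ij}+O(\kappa^2)$, where
$$n_{12}=1+A_{12},\quad n_{21}=1+A_{21},\quad n_{i3}=1+3A_{i3},\quad n_{3i}=3+A_{3i}\quad(i=1,2).$$
The leading $2\times2$ block of $\mathbf N$ is
$$\mathbf N'=\mathbf I+\kappa\mathbf B+O(\kappa^2),\qquad \mathbf B=\begin{bmatrix}0&n_{12}\\n_{21}&2\tau\end{bmatrix}.$$

Put $t_1=n_{12}n_{31}/n_{32}$ and $t_2=n_{21}n_{13}/n_{23}$. Then $t_1/t_2=(n_{12}/n_{21})(g_2/g_1)$, where $g_i=n_{i3}/n_{3i}$. The four values of $(A_{i3},A_{3i})$ give the four values $\frac14,\frac13,1,\frac43$ of $g_i$, no two of which have ratio $2$. Since $n_{12}/n_{21}\in\{\frac12,1,2\}$, (16) implies $t_1\ne t_2$.

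Choose $t$ strictly between $t_1$ and $t_2$, and set $2\tau=n_{12}n_{21}/t-t$. Then $-t$ is a simple eigenvalue of $\mathbf B$, with right eigenvector $(n_{12},-t)$ and left eigenvector $(n_{21},-t)$. For small $\kappa$, $\mathbf N'$ has a corresponding simple eigenvalue $\theta>0$, whose spectral projector $\mathbf P$ satisfies
$$\varrho:=[N_{31},N_{32}]\,\mathbf P\,[N_{13},N_{23}]^{\mathsf T}=\kappa^2\left[\frac{n_{32}n_{23}(t_1-t)(t_2-t)}{n_{12}n_{21}+t^2}+O(\kappa)\right]<0 .$$
Fix such a $\kappa$.

First consider (15) with $\epsilon=0$ and $(h_1,h_2,h_3)=(0,0,1/\zeta)$. Take the Schur complement of $s^2\mathbf I+\mathbf N'$. Near $s_0=\sqrt{-\theta}$, the determinant vanishes exactly when
$$(s^2+\theta)\big(s+\zeta\psi(s)\big)=\zeta\varrho,$$
where $\psi$ is analytic and independent of $\zeta$. The implicit function theorem gives a root
$$s=s_0-\zeta\varrho/(2\theta)+O(\zeta^2),$$
which has positive real part for small $\zeta>0$. Fix such a $\zeta$.

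For the given $\nu$ and $\epsilon$, multiply all weights by $\omega$ and take $(h_1,h_2,h_3)=(\nu,\nu,\omega/\zeta)$. In the variable $s/\omega$, the monic characteristic polynomial of (15) tends to the one just studied as $\omega\to\infty$. For large $\omega$ it has a root with positive real part, and then $|1+\alpha s|>1$ for all $\alpha>0$. ∎

*Proof of Theorem 4.* It suffices to show that no four of the stepsizes $\alpha_{2j}$ lie in an interval $[\beta,(1+\delta)\beta]$, since sorting them then gives the bound. Suppose that those of nodes $1,2,3,4$ do.

Join the substation to a junction by a line of weight $1$. Attach the chain $1$–$2$–$3$–$4$ to the junction at node $1$, and attach all other nodes as leaves. Give each of these lines weight $t\le1/4$, so that $X_{ij}\le2$. Let $\mathcal R$ consist of $60$ of the leaves, and put $\mathcal S=\{4\}$, $\mathcal J=\{1,2,3,4\}$, and $\mathcal I=\mathcal J\cup\mathcal R$. Then
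$$\mathbf M:=\mathbf X_{\mathcal J\mathcal I}\mathbf K_{\mathcal I\mathcal J}=\mathbf M_0+60\cdot\mathbf 1\,[0,0,0,1],\qquad (\mathbf M_0)_{ij}=(1+t\min\{i,j\})(1+tj).$$

Column $j$ of $\mathbf M_0$ is constant from row $j$ downward. If the last column of $s\mathbf I+\mathbf M_0$ is replaced by $\mathbf 1$, column operations therefore produce a triangular matrix with diagonal $(s,s,s,1)$. Hence
$$\det(s\mathbf I+\mathbf M)=\det(s\mathbf I+\mathbf M_0)+60s^3 .$$
The principal minor of $\mathbf M_0$ on $i_1<\dots<i_r$ is $(1+O(t))\,t^{r-1}\prod_l(i_{l+1}-i_l)$. Consequently, as $t\to0$,
$$t^{-3}\det(t\xi\mathbf I+\mathbf M)\to64\xi^3+10\xi^2+6\xi+1 .$$
Since $10\cdot6<64$, the Routh–Hurwitz criterion shows that this cubic has a pair of simple roots with positive real part. Fix $t$ so small that $\mathbf M$ has a simple eigenvalue with negative real part.

Choose a closed disk $\mathcal B$ centered at this eigenvalue that contains no other eigenvalue and lies in $\{\Re\theta\le-b_0\}$ for some $b_0>0$. Choose $\delta\in(0,b_0/4)$ so that $\mathbf E\mathbf M$ has exactly one eigenvalue in $\mathcal B$, depending continuously on $\mathbf E$, for every complex diagonal $\mathbf E$ with $|E_{jj}-1|\le\delta$. This $\delta$ is an absolute constant. Now multiply all weights by $\bar x/2$, and rescale $\mathbf M$ and $\mathcal B$ by $\bar x^2/4$. Then $\Re\theta<-h\epsilon$ on $\mathcal B$.

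For $\Re s\ge0$, $p(s)=0$ exactly when $-(s/\alpha_0+h)(s/\beta+\epsilon)$ is an eigenvalue of $\mathbf E(s)\mathbf M$, where $\mathbf E(s)$ is diagonal with
$$E_{jj}(s)=\frac{s/\beta+\epsilon}{s/\alpha_{2j}+\epsilon},\qquad |E_{jj}(s)-1|=\Big(\frac{\alpha_{2j}}\beta-1\Big)\frac{|s|}{|s+\alpha_{2j}\epsilon|}\le\delta .$$
For $\theta\in\mathcal B$, the equation $(s/\alpha_0+h)(s/\beta+\epsilon)=-\theta$ has the solution
$$s(\theta)=-b+\sqrt{b^2-\alpha_0\beta(\theta+h\epsilon)},\qquad b=\tfrac12(\alpha_0h+\beta\epsilon),$$
with the principal square root. The radicand has real part larger than $b^2$, so $s(\theta)$ is continuous and $\Re s(\theta)>0$.

Map $\theta$ to the eigenvalue of $\mathbf E(s(\theta))\mathbf M$ in $\mathcal B$. By Brouwer's theorem this map has a fixed point, at which $p(s(\theta))=0$. The optimum is therefore unstable, a contradiction. ∎
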